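# Peak Season Sets the Price of Local Privacy: The First-Order Regret–Error Frontier under Recurring Seasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shi and Simchi-Levi showed that an adaptive experiment with $M$ subgroups can keep the product of regret and estimation error at order $M$ under differential privacy. Their experimenter sees every record. We determine what is possible when each patient's treatment is randomized locally and only an $\varepsilon$-private message is reported. Outcomes are binary, effects are nonzero, and $M$ and $\varepsilon$ are fixed as the horizon $n$ grows. Suppose that subgroup prevalences are positive, Lipschitz in time, and reach their peaks in both halves of the experiment. For every target mean squared error $1/T$ with $1\le T=o(n)$, we find the optimal regret with its exact leading constant. For $T\gg\log n$, the regret–error product is

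$$\sum_{j=1}^M|\Delta_j|\,\frac{(\mu_j^-+\kappa_j)(1-\mu_j^-+\kappa_j)}{1+2\kappa_j},\qquad \kappa_j=\frac1{(e^\varepsilon-1)\bar p_j}.$$

Here $\Delta_j$ is the treatment effect in subgroup $j$, $\mu_j^-$ is the mean of its inferior arm, and $\bar p_j$ is its peak prevalence. The matching design does not know the seasons, and its estimator is asymptotically normal. When peaks need not recur and $T\gg\log n$, we find the exact factor that a subgroup loses if only the range of its prevalence is known. We also show that opening off-season can force regret of order $\sqrt n$ with constant effects.

## 1. Introduction

### 1.1 Background

An adaptive clinical trial should give few patients an inferior treatment, and it should estimate the conditional average treatment effect (CATE) in every subgroup. Li, Shi and Simchi-Levi (2024) studied these two goals when the mix of patients changes with the seasons. With $M$ subgroups and effects of constant size, they found that the best product of regret and mean squared error has order $M$. Their algorithm DP-ConSE attains this order privately, so privacy is almost free in their model.

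DP-ConSE collects the raw records and protects what it releases. Many studies have no party that may hold all records. A sponsor distributes a protocol, each physician or device randomizes its own patient, and only a privatized report comes back.

***Question 1:*** *Without a trusted experimenter, how much regret is needed to reach a given accuracy?*

With a trusted experimenter, an observation is equally informative whenever it is collected. With private reports, a subgroup's signal must be separated from noise sent by everyone else. Its value therefore depends on who else is arriving.

***Question 2:*** *How do the seasons affect this cost, and can a design exploit seasons that it does not know?*

### 1.2 Problem Formulation

There are $n$ independent patients, features $1,\dots,M$, and arms $0,1$. Patient $t$ has a *type* $u_t=(x_t,r_t(0),r_t(1))$. The feature $x_t$ equals $j$ with probability $p_j^t$, called the *prevalence*. Given $x_t=j$, the potential outcomes are independent Bernoulli variables with means $\mu_{j0}$ and $\mu_{j1}$. The instances form the set

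$$\Theta=\{\mu\in(0,1)^{2M}:\mu_{j0}\ne\mu_{j1}\text{ for all }j\}.$$

Write $\Delta_j=\mu_{j1}-\mu_{j0}$, and let $\mu_j^-<\mu_j^+$ be the two means in increasing order.

**Assumption 1 (Recurring seasons).**

1. $p_j^t=p_j(t/n)$ for a fixed *profile* of positive Lipschitz functions $p_j$ on $[0,1]$ that sum to one.
2. Each $p_j$ attains its maximum $\bar p_j$ both in $[0,\frac12]$ and in $[\frac12,1]$.

Part 1 implies the seasonal assumption of Li et al. Part 2 covers stationary arrivals and any period of at most $\frac12$. Section 4 shows what happens without recurrence or positivity.

At time $t$ the experimenter publishes an *instruction*, chosen possibly at random from the earlier instructions and messages. Following it, the patient selects an arm $a_t$ using $x_t$ and private coins. The patient then observes $r_t(a_t)$ and sends a message $z_t$, which may use the same coins. The estimates $\hat\Delta_j$ are computed from the *transcript* of instructions and messages.

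**Definition 1.** A design is *$(\varepsilon,\delta)$-locally private* if every instruction satisfies

$$\mathbb P(z_t\in E\mid u_t=u)\le e^\varepsilon\,\mathbb P(z_t\in E\mid u_t=u')+\delta$$

for all types $u,u'$ and events $E$. We omit $\delta$ when it is zero. A design is *$\varepsilon$-record-private* if $z_t$ is obtained from $(x_t,a_t,r_t(a_t))$ by an $\varepsilon$-differentially private randomizer with fresh coins.

Other patients' treatments depend on $u_t$ only through $z_t$. Hence local privacy implies joint and anticipating privacy with respect to types. Record privacy is stronger still, because its randomizer also treats the assigned arm as private input.

The regret and the estimation error are

$$\mathcal R_\mu=\sum_j\mathcal R_{\mu,j},\qquad e_\mu=\max_j\mathbb E(\hat\Delta_j-\Delta_j)^2,$$

where $\mathcal R_{\mu,j}$ is $|\Delta_j|$ times the expected number of feature-$j$ patients given their inferior arm.

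Unless stated otherwise, $M$, $\varepsilon\in(0,\infty)$ and the profile are fixed, and $n\to\infty$. The target precision $T=T_n$ satisfies $1\le T=o(n)$.

**Definition 2.** A sequence of designs is *$T$-accurate* if $e_\mu\le(1+o(1))/T$ uniformly on compact subsets of $\Theta$, and $\mathcal R_\mu\le Tn^{o(1)}$ for every $\mu\in\Theta$.

The second condition is the usual consistency requirement, relaxed by a factor $T$. It excludes designs that do well on one instance by guessing its best arms.

**Technical Difficulties and Our Contribution**

**1. Measuring information per inferior treatment.** Locally private estimation usually maximizes information per respondent. Regret instead charges only for respondents who receive the inferior arm. We find the exact maximum of Fisher information per inferior treatment, at every privacy level and prevalence. One three-letter mechanism attains it, and the same mechanism is optimal for relative entropy. This gives the whole frontier under Assumption 1, including its logarithmic end (Theorems 1 and 2).

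**2. Deciding when to experiment.** The best arm must be certified at the start, at the opening prevalence. Further precision can wait for the peak season. The opening prevalence therefore sets the minimum regret, and the peak sets the slope of the frontier. If the peak may not recur, the design faces an online purchasing problem. We identify its optimal competitive ratio for $T\gg\log n$ (Theorem 3).

**Table 1.** Comparison with Li et al. (2024). Orders are for $\varepsilon\le1$ and constant effects.

| | Li et al. | This paper, under Assumption 1 |
|---|---|---|
| Trusted experimenter | Yes | No |
| Product for $T\gg\log n$ | $M$ | $\sum_j1/(\varepsilon\bar p_j)$ |
| Upper and lower bounds agree | Up to a constant | Up to $1+o(1)$ |
| Use of the seasons | Choosing trial length | Choosing trial timing |

### 1.3 Literature Review

**Adaptive Experiment Design.** Simchi-Levi and Wang (2023) characterized the rates of the regret–error trade-off. Li et al. (2024) added subgroups and privacy, and Li et al. (2025) treated Lipschitz outcome functions, again with a trusted experimenter. Lin, Ham and Bojinov (2026) study a related nonprivate objective. Our pilot-and-certify step follows the idea of double explore-then-commit (Jin et al. 2021).

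**Differentially Private Bandit Learning.** Gajane et al. (2018) analyze bandits under a given randomization of rewards. Ren et al. (2020) show that the optimal regret has order $\log n/(\varepsilon^2|\Delta|)$ for $\varepsilon\le1$ when the server chooses each arm. Richard (2026) obtains the minimax rate for locally private finite-context bandits, which is $\tilde\Theta(\min\{n,M\sqrt n/\varepsilon\})$ for two arms and $\varepsilon\le1$. These results concern regret alone.

The closest idea is due to Luu (2026). He shows that hidden exploration amplifies joint privacy, so that a trusted learner recovers the nonprivate Lai–Robbins constant. We also use hidden exploration, and we determine exactly how much it recovers without trust.

**Differentially Private Estimation and Inference.** Barnes et al. (2020) and Steinberger (2024) study Fisher information per respondent under local privacy. Ohnishi and Awan (2025) study locally private randomized experiments, and Koga et al. (2023) study private multi-site estimation.

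Our message is ternary randomized response (Warner 1965; Kairouz et al. 2016), written as a mixture of truth and uniform noise as in Balle et al. (2019). Information per unit cost is a viewpoint from Verdú (1990). The purchasing problem in Theorem 3 and its constant come from online search (El-Yaniv et al. 2001; Lorenz et al. 2009). Our contribution there is to show that this constant governs all locally private designs.

## 2. A Warm-up: From One Message to a Lower Bound

For a mean $v\in(0,1)$ and a prevalence $p>0$, define

$$\kappa=\kappa(p)=\frac1{(e^\varepsilon-1)p},\qquad \theta(v,p)=\frac{v+\kappa}{1+2\kappa},\qquad V(v,p)=\Big(\frac1{v+\kappa}+\frac1{1-v+\kappa}\Big)^{-1}.$$

With $\mathrm{kl}$ the binary relative entropy, define also

$$D(v,v',p)=\int_v^{v'}\frac{y-v}{V(y,p)}\,dy=(1+2\kappa)\,\mathrm{kl}\big(\theta(v,p),\theta(v',p)\big).$$

We call $V$ the *price*. It decreases in $p$ and satisfies

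$$\max\{v(1-v),\kappa/2\}\le V(v,p)\le v(1-v)+\kappa.\tag{1}$$

The following lemma says that one unit of Fisher information about an arm requires $V$ uses of that arm.

**Lemma 1.** *Fix an $(\varepsilon,\delta)$-locally private instruction, a feature $j$ of prevalence $p>0$, and an arm $a$. Let $w=\mathbb P(x_t=j,a_t=a)$. Let $q_v$ be the law of the message when $\mu_{ja}=v$, with the other means fixed. Its Fisher information satisfies*

$$I(v)\le\frac{w}{V(v,p)}+\frac{4\delta}{\min\{v,1-v\}}.$$

*For $v<v'$ we have $\mathrm{KL}(q_v\|q_{v'})\le wD(v,v',p)+C_{v,v'}\delta$, where $C_{v,v'}$ depends only on $v,v'$.*

*If $\delta=0$, both bounds also hold with $p\tanh(\varepsilon/2)$ in place of $w$. Under record privacy they hold with $w\tanh(\varepsilon/2)$ in place of $w$.*

For each feature, define the opening price, the peak price and the certification cost:

$$V_j^\circ=V(\mu_j^-,p_j(0)),\qquad V_j^*=V(\mu_j^-,\bar p_j),\qquad L_j=\frac{\log n}{D(\mu_j^-,\mu_j^+,p_j(0))}.$$

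Certifying the best arm takes $L_j$ early uses of the inferior arm. These also supply precision $L_j/V_j^\circ$. Buying the remaining precision at the peak price gives total regret

$$\boxed{F_\mu(T)=\sum_{j=1}^M|\Delta_j|\Big[L_j+V_j^*\Big(T-\frac{L_j}{V_j^\circ}\Big)_+\Big].}$$

**Theorem 1.** *Let Assumption 1(1) hold. Every $T$-accurate sequence of $(\varepsilon,1/n)$-locally private designs, even one that knows the profile, satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mu\in\mathcal O}\frac{\mathcal R_\mu}{F_\mu(T)}\ge1$$

*for every nonempty open set $\mathcal O\subset\Theta$.*

Thus no design improves on $F$ throughout any neighborhood of any instance. The theorem allows the same $\delta=1/n$ as DP-ConSE. Our matching design has $\delta=0$.

## 3. Buying at the Peak: A Matching Locally Private Algorithm

Each feature has a public *leader* arm, and its other arm is the *challenger*. By default, patients take the leader of their own feature and send nothing. Put

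$$\rho=\frac{e^\varepsilon-1}{e^\varepsilon+2},\qquad \beta=\frac{1-\rho}3.$$

**Define a probe of $(j,a)$.** Before treatment, the patient privately tosses a coin with heads probability $\rho$.

- On heads with $x_t=j$, the patient takes arm $a$ and reports the outcome.
- On heads with $x_t\ne j$, the patient takes their own leader and reports $\perp$.
- On tails, the patient takes their own leader and reports a uniform element of $\{0,1,\perp\}$.

Because the coin is tossed first, nobody takes the challenger only to have the outcome discarded. If $p=p_j^t$ and $v=\mu_{ja}$, then $\beta=\rho p\kappa$ and

$$\mathbb P(z=1)=\rho p(v+\kappa),\qquad \mathbb P(z=0)=\rho p(1-v+\kappa).\tag{2}$$

The statistics

$$A=\frac{\mathbf 1\{z\ne\perp\}-2\beta}{\rho},\qquad B=\frac{\mathbf 1\{z=1\}-\beta}{\rho}$$

have means $p$ and $pv$.

**Define the parameters**

$$H=T+\log n,\quad G=\big\lfloor\min\{\log\log n,(n/H)^{1/4}\}\big\rfloor,\quad \eta=G^{-1/2},\quad k_0=\lceil\sqrt H\rceil,\quad \ell=\lceil\log^2n\rceil.$$

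A *cycle* for feature $j$ is one probe of its challenger followed by $G$ probes of its leader. Probes of a correct leader cost no regret, and they measure the current prevalence.

**Algorithm 1: LocalPeak.** Divide the horizon into $2G$ equal blocks, up to rounding. Initially all leaders are arm 0.

**Step 1 (Pilot).** Probe every pair $(j,a)$ $k_0$ times. Let $\hat p_j$ be the average of $A$ over the probes of feature $j$, clipped to $[\eta,1]$. Estimate each $\mu_{ja}$ by its average of $B/\hat p_j$, clipped to $[\eta,1-\eta]$. Call the two estimates $\hat\mu_j^-\le\hat\mu_j^+$. The arm with the larger estimate becomes the leader.

**Step 2 (Certify).** For each $j$ with $\hat\mu_j^-<\hat\mu_j^+-\eta$, run

$$k_j=\Big\lceil\frac{(1+\sqrt\eta)\log n}{\rho\hat p_jD(\hat\mu_j^-,\hat\mu_j^+,\hat p_j)}\Big\rceil$$

cycles, followed by $\ell$ extra leader probes. Set $\theta'=\theta(\hat\mu_j^-,\hat p_j)$ and $\theta''=\theta(\hat\mu_j^+-\eta,\hat p_j)$. Certify the leader if both of the following hold:

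$$\prod_{\text{challenger probes}}\Big(\frac{\theta'}{\theta''}\Big)^{\mathbf 1\{z=1\}}\Big(\frac{1-\theta'}{1-\theta''}\Big)^{\mathbf 1\{z=0\}}\ge n,\tag{3}$$

$$\sum_{\text{extra probes}}\big(\mathbf 1\{z=1\}-\theta''\mathbf 1\{z\ne\perp\}\big)\ge\sqrt{\ell\log n}.\tag{4}$$

After all these tests, *recheck* every uncertified feature. Probe each of its arms $\ell$ times, and make the arm with more messages equal to 1 the leader.

**Step 3 (Buy).** Begin each block $b=2,\dots,2G$ with a *census* of $k_0$ leader probes per feature. Let $\hat p_{jb}$ be the average of $A$, clipped to $[\eta,1]$.

For any cycle $i$ of feature $j$, including those of Step 2, let $\hat p$ be the latest prevalence estimate. Set

$$V_i=V(\hat\mu_j^-,\hat p),\qquad\theta_i=\theta(\hat\mu_j^-,\hat p),$$

and give the cycle *credit* $\rho\hat p/V_i$. Let $P_j$ be the total credit of feature $j$ so far.

A *buying rule* chooses $\phi_{jb}\in[0,1]$ from the pilot and the censuses so far, with $\phi_{j,2G}=1$. After the census of block $b$, run cycles for each $j$ while $P_j<\phi_{jb}T$. The *peak rule* is, for $b<2G$,

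$$\phi_{jb}=\mathbf 1\Big\{b>G\ \text{ and }\ \hat p_{jb}\ge\max_{2\le b'\le G}\hat p_{jb'}-\eta\Big\}.$$

**Output.** In cycle $i$, let $(A_i,B_i)$ come from the challenger probe and let $(\bar A_i,\bar B_i)$ be the averages over the leader probes. Summing over the cycles of feature $j$, compute

$$\tilde\mu_j^-=\frac{\sum_i[B_i-\theta_i(A_i-\bar A_i)]/V_i}{\sum_i\bar A_i/V_i},\qquad\tilde\mu_j^+=\frac{\sum_i\bar B_i/V_i}{\sum_i\bar A_i/V_i}.\tag{5}$$

Clip both to $[0,1]$, using 0 if the denominator vanishes. They estimate the means of the challenger and the leader. Let $\hat\Delta_j$ be the estimate for arm 1 minus the estimate for arm 0.

The schedule fits for all large $n$. For the remaining $n$, use any $\varepsilon$-locally private design.

**Theorem 2.** *Under Assumption 1(1), LocalPeak is $\varepsilon$-locally private and $T$-accurate with any buying rule. If Assumption 1(2) also holds, the peak rule gives*

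$$\mathcal R_\mu\le(1+o(1))F_\mu(T)$$

*uniformly on compact subsets of $\Theta$.*

The final credit $P_j$ is computed from the transcript, so it also yields confidence intervals.

**Proposition 1.** *Under Assumption 1(1), for every $\mu\in\Theta$ and every $j$, LocalPeak satisfies $\sqrt{P_j}(\hat\Delta_j-\Delta_j)\Rightarrow N(0,1)$.*

## 4. Pareto Optimal Curve

Under Assumption 1, Theorems 1 and 2 identify $F_\mu$ as the first-order Pareto frontier. It is convex and piecewise linear in $T$. For $T/\log n\to\infty$, the optimal regret–error product is

$$\sum_j|\Delta_j|\,V(\mu_j^-,\bar p_j).$$

Take $\varepsilon\le1$ and constant effects. By (1), this constant has order $M^2/\varepsilon$ for uniform stationary arrivals. It has order $M/\varepsilon$ if each feature makes up a constant share of arrivals during its own season. Seasonality can therefore remove a factor $M$ from the price of privacy.

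For $M=1$ and $T=1$, the coefficient of $\log n$ is asymptotic to $1/(\varepsilon|\Delta|)$ as $\varepsilon\to0$. This is smaller, by a factor of order $\varepsilon$, than the optimal coefficient in the server-chosen-arm model of Ren et al. (2020). The gain comes from sharing a coin between treatment and report. Record privacy forbids this, and our results then determine the frontier within a factor $3/2$.

**Corollary 1.** *Let Assumption 1 hold. For $\varepsilon$-record-private designs, Theorem 1 holds with $F_\mu$ multiplied by $\frac{e^\varepsilon+1}{e^\varepsilon-1}$. Some $T$-accurate record-private design has regret at most $(1+o(1))\frac{e^\varepsilon+2}{e^\varepsilon-1}F_\mu(T)$.*

**Peaks that need not recur.** Let $M\ge2$. Fix a feature $j$ and numbers $0<p_-<p_+<1$. Let $\mathcal P$ be the set of profiles satisfying Assumption 1(1) with $p_-\le p_j\le p_+$. Let $c_\mu>1$ be the unique solution of

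$$\Big(1-\frac1c\Big)e^{1/c}=1-\frac{V(\mu_j^-,p_+)}{V(\mu_j^-,p_-)}.\tag{6}$$

**Theorem 3.** *Let $T/\log n\to\infty$. Consider $\varepsilon$-locally private designs that do not know the profile and are $T$-accurate for every profile in $\mathcal P$.*

*(a) One such design has $\mathcal R_{\mu,j}\le(c_\mu+o(1))|\Delta_j|V_j^*T$ for every $\mu\in\Theta$ and every profile in $\mathcal P$.*

*(b) For every such design, every nonempty open $\mathcal O\subset\Theta$ and every $\lambda<1$, some profile in $\mathcal P$ has*

$$\limsup_{n\to\infty}\ \sup_{\mu\in\mathcal O}\frac{\mathcal R_{\mu,j}}{c_\mu|\Delta_j|V_j^*T}\ge\lambda.$$

As $\varepsilon\to\infty$, we have $c_\mu\to1$. As $\varepsilon\to0$ and then $p_+/p_-\to\infty$, we have $c_\mu\sim\sqrt{p_+/(2p_-)}$. Local privacy thus creates a cost of not knowing future arrivals.

**Opening off-season.** The next bound is nonasymptotic and does not use Assumption 1.

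**Proposition 2.** *Let $\varepsilon\le1$, and let the prevalences be arbitrary and known. Suppose that the times $t_j\le n$ satisfy $\varepsilon^2\sum_{t\le t_j}(p_j^t)^2\le1$. Every $\varepsilon$-locally private design has an instance with all $|\Delta_j|=\frac14$ on which*

$$\mathcal R_\mu\ge\frac1{16}\sum_j\sum_{t\le t_j}p_j^t.$$

For example, let $n\ge M^2/\varepsilon^2$ be divisible by four. In the first and third quarters, give each feature $j<M$ prevalence $1/(\varepsilon\sqrt n)$. In the other quarters, make all features equally likely. The two halves are identical and each feature has at least $n/(2M)$ expected arrivals, so the seasonal assumption of Li et al. holds. Their smallest regret bound is $O(M\log n/\varepsilon)$. Every locally private design suffers at least $(M-1)\sqrt n/(64\varepsilon)$ on some instance with constant effects.

**Partial trust.** Suppose that each consecutive group of $m$ patients shares a trusted site, with $m$ fixed. A site receives one instruction and may treat its patients adaptively. It sends one message, which is $\varepsilon$-differentially private in each patient's type.

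**Proposition 3.** *Let Assumption 1 hold and let $T/\log n\to\infty$. Put $\Sigma_\mu=\sum_j|\Delta_j|V(\mu_j^-,m\bar p_j)$. Some $T$-accurate site design has $\mathcal R_\mu\le(1+o(1))\Sigma_\mu T$. Every $T$-accurate site design has $\liminf_n\sup_{\mu\in\mathcal O}\mathcal R_\mu/(\Sigma_\mu T)\ge\frac13$ for every nonempty open $\mathcal O\subset\Theta$.*

Take $\varepsilon\le1$ and means bounded away from 0 and 1. By (1), a subgroup's price is within a constant factor of the nonprivate price exactly when a site expects $\Omega(1/\varepsilon)$ of its members in peak season.

## 5. Concluding Remarks

The conclusion that privacy is almost free depends on trust. Without trust, and under recurring seasons, privacy has an explicit price. The opening prevalence determines the least possible regret, and the peak prevalence determines the cost of further accuracy.

The frontier is asymptotic, and LocalPeak is not tuned for small samples. We have not treated $T$ of order $n$. The exact constants for record privacy and for sites with $m\ge2$ remain open within the factors $3/2$ and $3$ proved here.

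## 6. Appendix

### 6.1 Proof of Lemma 1

We write sums over messages. For a general message space, use densities with respect to the sum of the finitely many type-conditional laws.

Let $g_y$ be the message law given $x_t=j$ and $r_t(a)=y$. Let $g_*$ be the law given $x_t\ne j$, taking $g_*=g_0$ if $p=1$. With $d=g_1-g_0$,

$$q_v=(1-p)g_*+pg_0+pvd,\qquad I(v)=\sum p^2d^2/q_v.$$

Define pointwise

$$h=\min\{g_0,g_1,g_*\},\qquad\xi=\big(\max\{g_0,g_1\}-e^\varepsilon h\big)_+.$$

Each of the three laws is a mixture over types, so any two satisfy $\sum(g-e^\varepsilon g')_+\le\delta$. Four ordered pairs can contribute to $\xi$, giving $\sum\xi\le4\delta$. Also $|d|\le(e^\varepsilon-1)h+\xi$, which says that $h\ge p\kappa(|d|-\xi)$.

Where $d>0$, we have $q_v\ge h+pvd$. Hence $pd(v+\kappa)\le q_v+p\kappa\xi$ and $pd\le q_v/v$. Therefore

$$\frac{p^2d^2}{q_v}\le\frac{pd}{v+\kappa}+\frac{pd}{q_v}\cdot\frac{p\kappa\xi}{v+\kappa}\le\frac{pd}{v+\kappa}+\frac\xi v.$$

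Where $d<0$, the same bound holds with $|d|$ and $1-v$ in place of $d$ and $v$. The positive and negative parts of $d$ both have mass $\tau=\mathrm{TV}(g_0,g_1)$. Summing gives

$$I(v)\le\frac{p\tau}{V(v,p)}+\frac{4\delta}{\min\{v,1-v\}}.$$

To bound $\tau$, couple $g_0$ and $g_1$ using the same coins and the same other potential outcome. The messages agree unless arm $a$ is taken. Thus $p\tau\le w$.

If $\delta=0$, let $E=\{d>0\}$. Adding $g_1(E)\le e^\varepsilon g_0(E)$ and $g_0(E^c)\le e^\varepsilon g_1(E^c)$ gives $1+\tau\le e^\varepsilon(1-\tau)$, so $\tau\le\tanh(\varepsilon/2)$. Under record privacy, $d$ is $w/p$ times the difference between the randomizer's laws at $(j,a,1)$ and $(j,a,0)$. The same calculation gives $p\tau\le w\tanh(\varepsilon/2)$.

Finally, $q_v=q_y-(y-v)pd$ and $\sum d=0$. Hence

$$\frac{\partial}{\partial y}\mathrm{KL}(q_v\|q_y)=-\sum\frac{q_v\,pd}{q_y}=(y-v)I(y).$$

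Integrating from $v$ to $v'$ proves the bounds on relative entropy. ∎

### 6.2 Proof of Theorem 1

Fix $\mu^0\in\mathcal O$ and a small $\gamma>0$. Choose a closed box $\mathcal B\subset\mathcal O$ around $\mu^0$ on which $|\Delta_j|$, $L_j$ and $V(\mu_j^-,p)$ stay within factors $1\pm\gamma$ of their values at $\mu^0$. The formula for $1/V$ allows this uniformly in $p$. The inferior arms are constant on $\mathcal B$.

Put a product of squared-cosine densities on $\mathcal B$, vanishing at its boundary, and write $\langle\cdot\rangle$ for the prior average. Outside such averages, $L_j,V_j^\circ,V_j^*$ are evaluated at $\mu^0$. Write $X\succeq Y$ if $X\ge Y-O(\gamma H)-o(H)$, where $H=T+\log n$.

Fix $j$. Let $w_t$ be the probability, under the $t$-th instruction, that the patient has feature $j$ and takes its inferior arm. It is a function of the transcript.

**The accuracy constraint.** We use the van Trees inequality (Gill and Levit 1995). Suppose that a scalar parameter has a smooth prior that vanishes at the endpoints and has Fisher information $J<\infty$. In a regular model, the Bayes squared error is at least $1/(\langle I\rangle+J)$, where $I$ is the Fisher information of the data. Our transcript likelihood is polynomial in $\mu_j^-$, with bounded score on $\mathcal B$, so the model is regular.

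Apply the inequality to $\mu_j^-$ with the other means fixed, and average over those means using Jensen's inequality. Accuracy gives $\langle I\rangle\ge T-o(H)$. The choice of an instruction given the past does not depend on $\mu$. The chain rule and Lemma 1, with $n\delta\le1$, therefore give

$$\sum_{t=1}^n\Big\langle\frac{\mathbb Ew_t}{V(\mu_j^-,p_j^t)}\Big\rangle\ge T-o(H).\tag{7}$$

Let $n_0=\lceil n/\log n\rceil$. Put $X_j=\sum_{t\le n_0}\langle\mathbb Ew_t\rangle$ and $Y_j=\sum_{t>n_0}\langle\mathbb Ew_t\rangle$. We have $p_j^t=p_j(0)+o(1)$ for $t\le n_0$, and $p_j^t\le\bar p_j$ always. Hence

$$X_j/V_j^\circ+Y_j/V_j^*\succeq T.\tag{8}$$

**The certification constraint.** We claim that

$$X_j\succeq L_j.\tag{9}$$

Along the $n$ with $T>\log^2n$, this holds because $L_j=o(H)$. Along the other $n$, regret is $n^{o(1)}$ on every instance, and we follow Lai and Robbins (1985).

Fix $\mu\in\mathcal B$. Obtain $\mu'$ by raising the inferior mean of feature $j$ to some $v'\in(\mu_j^+,1)$. The variables $w_t$ continue to refer to that same arm. Put

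$$W=\sum_{t\le n_0}w_t,\qquad f=\sum_{t\le n_0}p_j^t=n^{1-o(1)}.$$

Then $0\le W\le f$. The regret bounds give $\mathbb E_\mu W\le n^{o(1)}$ and $\mathbb E_{\mu'}(f-W)\le n^{o(1)}$. By Markov's inequality,

$$\mathbb P_\mu(W\ge f/2)+\mathbb P_{\mu'}(W<f/2)\le n^{-1+o(1)}.$$

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári 2020, Theorem 14.2). Apply it to the first $n_0$ rounds. The chain rule and Lemma 1 give

$$(1-o(1))\log n\le\mathbb E_\mu W\cdot D\big(\mu_j^-,v',p_j(0)+o(1)\big)+O(1).$$

Letting $n\to\infty$ and then $v'\downarrow\mu_j^+$ yields

$$\liminf\frac{\mathbb E_\mu W}{\log n}\ge\frac1{D(\mu_j^-,\mu_j^+,p_j(0))}.$$

Fatou's lemma now proves (9).

**Combining the constraints.** Since $V_j^*\le V_j^\circ$, inequalities (8) and (9) give

$$X_j+Y_j=\Big(1-\frac{V_j^*}{V_j^\circ}\Big)X_j+V_j^*\Big(\frac{X_j}{V_j^\circ}+\frac{Y_j}{V_j^*}\Big)\succeq L_j+V_j^*\Big(T-\frac{L_j}{V_j^\circ}\Big).$$

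Also $X_j+Y_j\succeq L_j$. Multiplying by $|\Delta_j|$ and summing gives

$$\langle\mathcal R_\mu\rangle\succeq F_{\mu^0}(T)\succeq\sup_{\mu\in\mathcal B}F_\mu(T).$$

The $j$-th bracket in $F$ is at least $\max\{L_j,V_j^*T\}$, so $F_{\mu^0}(T)$ has order $H$. Let $n\to\infty$ and then $\gamma\to0$. ∎

### 6.3 Proof of Theorem 2 and Proposition 1

All bounds below are uniform over a compact subset of $\Theta$. Call a probability *negligible* if it is $O(H^{-k})$ for every $k$. Note that $G\to\infty$, $G\le\log H$ and $HG^4\le n$.

**Privacy.** Given any type, each message of a probe has probability $\beta$ or $\beta+\rho=e^\varepsilon\beta$.

**The schedule fits.** By clipping and (1), every estimated price is $O(1/\eta)$. When a test is run, its estimated $D$ is therefore $\Omega(\eta^3)$, and $k_j=O(G^2\log n)$. Step 2 always takes $O(\log^2n)$ rounds. The pilot and each census take $O(\sqrt H)$ rounds. In particular, Steps 1 and 2 end within the first block.

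Every credit lies between $\Omega(1/G)$ and $O(1)$. Step 3 therefore uses $O(HG)$ cycles, which take $O(HG^2)=o(n/G)$ rounds. So they fit within any block.

**The good event.** Call the pilot *good* if all its estimates are within $1/G$ of $p_j(0)$ and $\mu_{ja}$. Call a census good if its estimates are within $1/G$ of the prevalences at the start of its block. Prevalences move by $O(n^{-1/2})$ during either procedure. By Hoeffding's inequality, the pilot and all censuses are good except with probability $O(G)\exp(-\Omega(\sqrt H/G^2))$, which is negligible. A good pilot selects the correct leaders.

**A wrong leader is rarely certified.** Condition on any pilot that selects the wrong leader for $j$ and leads to a test. The test rounds are then fixed. Let $\theta_t^{\rm ch}>\theta_t^{\rm le}$ be the values of $\theta(\mu_{ja},p_j^t)$ for the challenger and the leader. By (2), these are the probabilities of message 1 given $z\ne\perp$. They vary by $O(\log^2n/n)$ during Step 2.

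Suppose that $\theta_t^{\rm ch}\ge\theta''$ throughout Step 2. Since $\theta'<\theta''$, each independent factor in (3) has mean at most one. By Markov's inequality, (3) holds with probability at most $1/n$.

Otherwise $\theta_t^{\rm le}\le\theta''+O(\log^2n/n)$ throughout Step 2. The sum in (4) then has mean at most $o(1)$, and each term has range of length one. By Hoeffding's inequality, (4) holds with probability at most $1/n$.

In a recheck, the two probabilities of message 1 differ by $\rho p_j(0)|\Delta_j|+o(1)$. A recheck therefore errs with probability $e^{-\Omega(\ell)}$. Altogether, some leader is wrong after Step 2 with probability $O(1/n)$.

**A good pilot is usually certified.** Let $\theta^\pm=\theta(\mu_j^\pm,p_j(0))$. Given a good pilot, $\theta'=\theta^-+O(\eta^2)$, and $\theta^+-\theta''$ is positive and of order $\eta$. The logarithm of each factor in (3) is bounded. By (2), its mean is

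$$\rho p_j(0)D(\mu_j^-,\mu_j^+,p_j(0))+O(\eta).$$

The sum of these $k_j=O(\log n)$ logarithms has mean at least $(1+\sqrt\eta/2)\log n$. Thus (3) fails with probability $e^{-\Omega(\eta\log n)}$.

The sum in (4) has mean $\Omega(\eta\ell)$, which dominates its threshold. It fails with probability $e^{-\Omega(\eta^2\ell)}$. Including bad pilots, a recheck occurs with probability $o(\log^{-2}n)$.

**An auxiliary run.** Using the same patients and coins, consider a run that omits the rechecks and keeps the pilot's leaders. Rechecks come after all tests, and census times are fixed. So the two runs have the same cycles and output unless a recheck changes a leader. That requires a bad pilot or an erroneous recheck, and has negligible probability.

In the auxiliary run, condition on all pilot and census messages, and suppose that they are good. The cycle times and the numbers $V_i,\theta_i,P_j$ are now fixed. The cycles use other patients, so their messages are independent with laws (2).

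Step 2 supplies credit $(1+o(1))L_j/V_j^\circ$. Consequently

$$P_j\ge T,\qquad P_j=\max\{T,L_j/V_j^\circ\}+o(H).\tag{10}$$

All prices and credits are now bounded above and away from zero. Both $P_j$ and the number of cycles have order $H$.

**Estimation error.** Put $Z=\rho\sum_i\bar A_i/V_i$. Its conditional mean is $(1+o(1))P_j$. By Hoeffding's inequality, it is within $\eta P_j$ of its mean except with negligible probability. Before clipping, (5) gives

$$Z(\tilde\mu_j^--\mu_j^-)=\sum_i\frac{\rho\zeta_i}{V_i},\qquad\zeta_i=B_i-\theta_iA_i+(\theta_i-\mu_j^-)\bar A_i.\tag{11}$$

Prevalence moves by $O(G/n)$ within a cycle, so $\mathbb E\zeta_i=O(G/n)$.

For a probe with true parameters $(v,p)$ and $\theta=\theta(v,p)$, equation (2) gives

$$\operatorname{Var}(B-\theta A)=\frac{\rho p(1+2\kappa)\theta(1-\theta)}{\rho^2}=\frac{pV(v,p)}\rho.$$

The estimated parameters differ from the true ones by $o(1)$, and $\operatorname{Var}\bar A_i=O(1/G)$. The sum in (11) therefore has variance $(1+o(1))P_j$. Its mean is $O(HG/n)=o(1)$.

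For the leader,

$$Z(\tilde\mu_j^+-\mu_j^+)=\rho\sum_i\frac{\bar B_i-\mu_j^+\bar A_i}{V_i}$$

has mean zero and variance $O(H/G)=o(P_j)$.

Clipping cannot increase either error. The conditional mean squared error of $\hat\Delta_j$ is thus at most $(1+o(1))/P_j\le(1+o(1))/T$. The estimates are bounded, so negligible events add only $o(1/T)$.

The summands in (11) are independent and bounded, and their total variance diverges. Lindeberg's theorem and Slutsky's lemma give conditional asymptotic normality, uniformly over the good conditioning values. Clipping is inactive with probability tending to one. This proves Proposition 1.

**Regret.** The following contributions total $o(H)$.

- The pilot costs $O(\sqrt H)$.
- Step 2 after a bad pilot, together with all rechecks, costs $O(\log^2n)\cdot o(\log^{-2}n)=o(1)$.
- Wrong leaders after Step 2 cost $n\cdot O(1/n)=O(1)$.

All other regret comes from challenger probes in cycles. There are always $O(HG^2)$ of them, so negligible events contribute $o(1)$. We may therefore count in the auxiliary run on the good event.

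A challenger probe at time $t$ has expected cost $|\Delta_j|\rho p_j^t$. This equals $(1+o(1))|\Delta_j|V_i$ times the credit of its cycle. By (10), every buying rule has regret $O(H)$, which completes the proof of $T$-accuracy. For feature $j$, Step 2 costs $(1+o(1))|\Delta_j|L_j$, and Step 3 buys credit $(T-L_j/V_j^\circ)_++o(H)$.

Now let Assumption 1(2) hold and use the peak rule. The largest census estimate in each half is $\bar p_j+O(1/G)$. Since $1/G=o(\eta)$, some second-half block meets the threshold. The first such block has prevalence $\bar p_j-O(\eta)$ throughout. All credit in Step 3 is bought there, at price $(1+o(1))V_j^*$. The total regret is at most $F_\mu(T)+o(H)=(1+o(1))F_\mu(T)$. ∎

### 6.4 Proof of Corollary 1

Under record privacy, Lemma 1 multiplies $V$ by $\coth(\varepsilon/2)$ and divides $D$ by the same factor. In Section 6.2 this multiplies $L_j$, $V_j^\circ$ and $V_j^*$, and hence $F$, by $\coth(\varepsilon/2)=\frac{e^\varepsilon+1}{e^\varepsilon-1}$.

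For the upper bound, change a probe of $(j,a)$ so that every feature-$j$ patient takes arm $a$, and toss the coin afterwards. This is record-private. The transcript has the same law as before, and the expected cost of a challenger probe is multiplied by $1/\rho$. The bounds on all other contributions in Section 6.3 are unchanged. ∎

### 6.5 Proof of Theorem 3

Write $\underline V=V(\mu_j^-,p_+)$, $\overline V=V(\mu_j^-,p_-)$ and $c=c_\mu$. The left side of (6) increases from 0 to 1 on $c\ge1$, so the solution is unique. Equation (6) also gives $\underline V<\overline V/c$.

**(a)** Define

$$\Phi(y)=c\log\frac{\overline V-y}{\overline V-\overline V/c}\quad\text{for }\underline V\le y\le\overline V/c,$$

and $\Phi(y)=0$ for larger $y$. This function is nonincreasing, and $\Phi(\underline V)=1$ by (6).

Run LocalPeak, computing $\underline V,\overline V,c,\Phi$ from $\hat\mu_j^-$. On the good event these converge to their true values. Clip the censuses of feature $j$ to $[p_-,p_+]$. For $b<2G$, set $\phi_{jb}=\Phi(V(\hat\mu_j^-,\hat p_{jb}))$. The other features buy in the last block. The extra clipping cannot increase a census error, so Section 6.3 applies and the design is $T$-accurate.

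It remains to bound the total of price times credit in Step 3, since all other regret is $o(T)$. Let $y=V_j^*+o(1)$ be the lowest estimated price over the censuses. Rounding to whole cycles costs $O(G)=o(T)$. Apart from rounding, the credit at level $sT$ costs at most $\Phi^{-1}(s)$ per unit when $0<s\le\Phi(y)$. All remaining credit costs at most $\overline V$ per unit.

If $y\le\overline V/c$, the total divided by $T$ is at most

$$\int_y^{\overline V/c}\frac{cs}{\overline V-s}\,ds+\overline V(1-\Phi(y))=cy.$$

If $y>\overline V/c$, it is at most $\overline V<cy$. This proves (a).

**(b)** Fix $\mu^0\in\mathcal O$ and evaluate prices there. Take $c'\in(1,c)$ with $c'>\lambda c$. For a large integer $K$, put

$$y_k=\overline V-k(\overline V-\underline V)/K,\qquad k=0,\dots,K.$$

Divide $[0,1]$ into $K$ equal intervals. Define profile $i\in\{1,\dots,K\}$ as follows. On each interval $k\le i$, the function $p_j$ rises linearly from $p_-$ to the prevalence with price $y_k$, and then returns linearly to $p_-$. After interval $i$ it stays at $p_-$. The other features share the remaining probability equally. These profiles lie in $\mathcal P$, and profile $i$ has $V_j^*=y_i$.

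Use the prior of Section 6.2. Write the prior-averaged expected number of inferior treatments of feature $j$ in interval $k$ as $y_k\alpha_kT$. The number $\alpha_k\ge0$ is the same for all profiles $i\ge k$, because these profiles agree through interval $k$.

Under profile $i$, the price is at least $y_k$ in interval $k\le i$ and equals $\overline V$ afterwards. By (7), the averaged total number of inferior treatments is at least $(C_i-O(\gamma)-o(1))T$, where

$$C_i=\sum_{k\le i}y_k\alpha_k+\overline V\Big(1-\sum_{k\le i}\alpha_k\Big)_+.$$

We claim that for large $K$, every nonnegative sequence $\alpha$ has $\max_iC_i/y_i\ge c'$. Truncating the sequence when its sum reaches one increases no $C_i$, so assume that $\sum_k\alpha_k\le1$. If the claim fails, then

$$S_i:=\sum_{k\le i}(\overline V-y_k)\alpha_k=\overline V-C_i\ge(\overline V-c'y_i)_+\quad\text{for all }i.$$

With $S_0=0$,

$$1\ge\sum_k\alpha_k=\sum_{k=1}^K\frac{S_k-S_{k-1}}{\overline V-y_k}.$$

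The last expression increases in each of $S_1,\dots,S_K$, because $1/(\overline V-y_k)$ decreases in $k$. Substitute the lower bounds on $S_k$. As $K\to\infty$, the resulting sum tends to

$$\int_{\underline V}^{\overline V/c'}\frac{c'\,dy}{\overline V-y}=c'\log\frac{1-\underline V/\overline V}{1-1/c'}>1,$$

where the inequality follows from $c'<c$ and (6). This contradiction proves the claim.

Fix such a $K$. Some one profile $i$ has $C_i\ge c'y_i$ for infinitely many $n$. Taking the box small and using continuity of $c_\mu$ proves (b). ∎

### 6.6 Proof of Proposition 2

Set $\mu_{j0}=\frac12$, and draw the $\mu_{j1}$ independently and uniformly from $\{\frac14,\frac34\}$. Fix $j$ and the other means. By (1), $D(\frac14,\frac34,p)\le p(e^\varepsilon-1)/4$. By Lemma 1, the relative entropy between the two transcripts through time $t_j$ is at most

$$\frac{(e^\varepsilon-1)\tanh(\varepsilon/2)}4\sum_{t\le t_j}(p_j^t)^2\le\frac{\varepsilon^2}4\sum_{t\le t_j}(p_j^t)^2\le\frac14.$$

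Pinsker's inequality bounds their total variation by $\frac12$.

Let $f=\sum_{t\le t_j}p_j^t$. Let $W\in[0,f]$ be the sum over $t\le t_j$ of the probabilities, under the published instructions, of feature $j$ and arm 1. Since $W$ is a function of the transcript,

$$\mathbb E_{1/4}W+\mathbb E_{3/4}(f-W)\ge f/2.$$

Each case has prior probability $\frac12$ and gap $\frac14$. The average regret on feature $j$ is therefore at least $f/16$. Summing over $j$ proves the bound on average, and hence for some instance. ∎

### 6.7 Proof of Proposition 3

**Upper bound.** We use amplification by subsampling (Balle et al. 2018), verified directly. Define $\varepsilon'$ by $e^{\varepsilon'}-1=m(e^\varepsilon-1)$. Each site secretly selects one of its patients uniformly. That patient follows LocalPeak with parameter $\varepsilon'$, and the others take their leaders.

Let $\rho',\beta'$ be the corresponding probe parameters. Each message has probability at least $\beta'$. Changing one type changes this probability by at most $\rho'/m=(e^\varepsilon-1)\beta'$. The site's message is therefore $\varepsilon$-private.

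The selected patients form a local experiment of length $\lfloor n/m\rfloor$ with price $V(v,mp)$. Their prevalences are within $O(1/n)$ of the profile, which the drift bounds in Section 6.3 absorb. Unselected patients incur regret only while a leader is wrong, and the same section bounds that cost by $o(T)$. Theorem 2 gives the upper bound.

**Lower bound.** Fix a site instruction, a feature $j$ and its inferior arm, with mean $v$. Let $w_i$ be the probability that the site's $i$-th patient has feature $j$ and takes that arm. Let $I_i$ be the Fisher information in the message when only that patient's mean varies.

Averaged over the other patients, the message is $\varepsilon$-private in patient $i$'s type. That patient's potential outcome matters only if the corresponding arm is taken. The proof of Lemma 1 and inequality (1) therefore give $I_i\le2w_i/\kappa(\bar p_j)$.

The score for the common mean $v$ is the sum of the $m$ patient-specific scores. By Cauchy–Schwarz,

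$$I\le m\sum_iI_i\le\frac{2\sum_iw_i}{\kappa(m\bar p_j)}.$$

The site's raw observations have Fisher information $\sum_iw_i/(v(1-v))$, and its message has no more. Combining the two bounds with (1),

$$I\le\frac{\sum_iw_i}{\max\{v(1-v),\kappa(m\bar p_j)/2\}}\le\frac{3\sum_iw_i}{V(v,m\bar p_j)}.$$

Sum over sites and apply the van Trees argument leading to (7). Feature $j$ needs at least $(1-O(\gamma)-o(1))\,T\,V(\mu_j^-,m\bar p_j)/3$ inferior treatments on prior average. Multiply by $|\Delta_j|$, sum over $j$, and let $\gamma\to0$. ∎
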